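# Compositions of Rational Functions and Vitushkin's Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The degree of approximation of Hölder classes by compositions of rational functions of one variable is studied in the regression metrics $L_p$, $0<p<\infty$. For smoothness $\alpha$, complex coefficients, $L\ge4$ layers and total degree $N\ge L$, the exact order is shown to be $(NL\log(1+N/L))^{-\alpha}+N^{-\max(1,\alpha)}$. The first term is Vitushkin's bound and the second comes from critical values. For real coefficients the same order is obtained when $\alpha\ge1$ or when $L\ge4$ is fixed, and unrestricted depth is shown to gain a power of $N$ if and only if $\alpha<1$. The upper bounds hold for every distribution of the inputs.

## 1 INTRODUCTION

A composition of rational functions of one variable is a feedforward network with a single unit in each layer. Williamson and Bartlett [15] used it to ask how much further layers improve the degree of approximation. They deduced a lower bound from a theorem of Vitushkin, left open whether it is attained, and read it as evidence that further layers bring little.

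This paper takes up the question in the $L_p$ metrics ($p<\infty$) used for regression. For Hölder smoothness $\alpha\ge1$, no number of layers improves on the order $N^{-\alpha}$ of one rational function of degree $N$. For $\alpha<1$, four real layers attain Vitushkin's bound, logarithm included. With complex coefficients and unrestricted depth the exact order, for total degree $N$, is

$$N^{-2\alpha}\quad(\alpha\le\tfrac12),\qquad N^{-1}\quad(\tfrac12\le\alpha\le1),\qquad N^{-\alpha}\quad(\alpha\ge1).$$

For real coefficients, unrestricted depth and $\alpha<1$, we prove a gain by a power of $N$ but do not determine the best power. Theorems 3.1 and 3.2 contain the main results, and theorem 5.1 gives a version in several variables.

## 2 RATIONAL FUNCTIONS AND DEEP NETWORKS

Vitushkin [13] bounded the accuracy of a rationally parametrized family in terms of the number of parameters and the logarithm of the degree. It was deduced in [15] that a composition of two real rational functions of degree $n$ has worst case sup-metric error at least $c(n\log n)^{-\alpha}$ on a Hölder class. We use Warren's form of the underlying count.

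**Theorem 2.1 ([14], in the form given in [6])** *If $M\ge\nu$, then $M$ real polynomials of degree at most $D$ in $\nu$ variables realize at most $(8eDM/\nu)^\nu$ sign vectors in $\{-1,0,1\}^M$.*

Bounds of this kind are attained by networks with several units in each layer. Yarotsky [16] doubled the classical exponent with deep ReLU networks of width $2d+10$ in $d$ variables, and Yarotsky and Zhevnerchuk [17] treated smoother classes and other activations. Shen, Yang and Zhang [10] obtained the exact logarithmic factor for ReLU networks; see also Nagler [8]. Networks of rational units are studied in [3, 11, 12]. Compositions in the sense of [15] are called *pure* by Gawlik and Nakatsukasa [5], who use them to approximate sign and sector functions.

The optimal constructions use the bit extraction method of Bartlett, Maiorov and Meir [2]. One unit holds a long code, another the position to be read, and another a running sum. A composition has only one number in which to hold all three. We represent the code by a point, and the position by the *distance* from that point. In the complex case the running sum is the *direction* from that point.

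Several ingredients are borrowed. The use of blocks and a table of all short words goes back to Lupanov [7]. The coding of a function by its quantized increments is as in [10, 16]. We also use Newman's approximation of a step [9], and Landen's transformation [1], which underlies the composition property of Zolotarev's functions (see [5]). Applying Koebe's theorems away from critical values is standard in complex dynamics.

## 3 DEGREE OF APPROXIMATION BY COMPOSITIONS

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $1\le L\le N$. The class $\mathcal C_{\mathbb K}(N,L)$ consists of the constants and the functions

$$\psi=\phi_k\circ\cdots\circ\phi_1,\qquad k\le L,\qquad \sum_i\deg\phi_i\le N,$$

where the $\phi_i$ are nonconstant rational functions with coefficients in $\mathbb K$. Such a function has $O(N)$ parameters. Their size is not restricted.

Write $\alpha=s+\gamma$ with $s\ge0$ an integer and $0<\gamma\le1$. Let $\mathbb F_\alpha$ be the set of real functions on $[0,1]$ with $|f^{(i)}|\le1$ for $0\le i\le s$ and $|f^{(s)}(x)-f^{(s)}(x')|\le|x-x'|^\gamma$. For a Borel probability measure $\mu$ on $[0,1]$ put

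$$\sigma_{\mathbb K}(N,L;\mu):=\sup_{f\in\mathbb F_\alpha}\ \inf_{\psi\in\mathcal C_{\mathbb K}(N,L)}\|f-\psi\|_{L_{p,\mu}},\qquad \|g\|_{L_{p,\mu}}:=\Big[\int|g|^p\,d\mu\Big]^{1/p}.$$

We omit $\mu$ when it is Lebesgue measure. Finally put

$$H:=L\log(1+N/L),\qquad V:=NH.$$

Unless otherwise stated, constants depend only on $\alpha$ and $p$.

**Theorem 3.1** *Let $\alpha>0$, $0<p<\infty$ and $4\le L\le N$. Then*

$$(3.1)\qquad \sigma_{\mathbb C}(N,L)\asymp V^{-\alpha}+N^{-\max(1,\alpha)}.$$

**Theorem 3.2** *Let $0<p<\infty$, $N\ge2$ and $1\le L\le N$.*

1. *If $\alpha\ge1$, then $\sigma_{\mathbb R}(N,L)\asymp N^{-\alpha}$.*
2. *If $\alpha<1$ and $L\ge4$, then $\sigma_{\mathbb R}(N,L)\asymp(N\log N)^{-\alpha}$, with a lower constant that also depends on $L$.*
3. *If $\alpha<1$ and $L\le N^{(1-\alpha)/(1+\alpha)}$, then*
$$c\,(NL\log N)^{-\alpha}\le\sigma_{\mathbb R}(N,L)\le C\,(NL/\log N)^{-\alpha}.$$

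*The upper bounds in both theorems hold for every $\mu$, with constants independent of $\mu$.*

At the largest depth allowed, part 3 gives $N^{-2\alpha/(1+\alpha)}$ up to logarithms. Part 1 shows that for $\alpha\ge1$ the bound of [15] is not achievable, even in $L_p$. The lower bounds are proved next and the upper bounds in section 4.

### 3.1 PROOF OF THE LOWER BOUNDS

For each term of (3.1) we find $f\in\mathbb F_\alpha$ such that, for every $\psi\in\mathcal C_{\mathbb C}(N,L)$, the error $|f-\psi|$ is at least a constant times that term on a set of measure at least $1/16$. This works for all $1\le L\le N$ and gives all the lower bounds above.

**The first term.** Fix the degrees $n_1,\dots,n_k$, which can be done in at most $2^N$ ways, and write each $\phi_i$ in homogeneous coordinates. There are at most $8N$ real parameters. For fixed $x$ we have $\psi(x)=P/Q$, where $P$ and $Q$ are polynomials in the parameters of degree at most

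$$\prod_i(n_i+1)\le(1+N/L)^L=e^H.$$

The sign of $\operatorname{Re}\psi(x)$, taken as $0$ at a pole, is that of $\operatorname{Re}(P\bar Q)$. Let $M=\lceil C_0V\rceil$ with $C_0$ a large absolute constant. By theorem 2.1 the number of sign vectors of $\operatorname{Re}\psi$ on any $M$ given points is at most

$$2^N\big(2e^{H+1}M/N\big)^{8N}\le e^{M/16}.$$

Let $\theta$ be smooth, supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. For a small $c_0>0$ and all $\xi\in\{-1,1\}^M$,

$$f_\xi(x):=c_0M^{-\alpha}\sum_{j=0}^{M-1}\xi_j\,\theta(Mx-j)$$

belongs to $\mathbb F_\alpha$. Choose $\xi$ uniformly at random and fix $t\in[\frac14,\frac34]$. By Hoeffding's inequality, the probability that some $\operatorname{Re}\psi$ has sign $\xi_j$ at more than $3M/4$ of the points $(j+t)/M$ is at most $e^{M/16}e^{-M/8}\le\frac12$.

Now average over $t$; the sets of $t$ involved are semialgebraic, hence measurable. We obtain one $\xi$, and a set of $t$ of measure at least $\frac14$, for which every $\psi$ has the wrong sign at $M/4$ or more of these points. Thus $|f_\xi-\psi|\ge c_0M^{-\alpha}$ on a set of measure at least $1/16$.

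**The second term.** A critical value of $\phi\circ\chi$ is either a critical value of $\phi$ or the image under $\phi$ of a critical value of $\chi$. A nonconstant $\psi\in\mathcal C_{\mathbb C}(N,L)$ therefore has at most $2N-2$ critical values, however large its degree. The next lemma shows that a flat step requires one.

**Lemma 3.3** *Let $\psi$ be a nonconstant rational function, and let the open disc $D=D(v,r)$ contain neither $\psi(\infty)$ nor a critical value of $\psi$. If $|\psi-v|<r/200$ on at least half of a real interval $I$, then $\psi(x)\in D$ for all real $x$ within $2|I|$ of $I$.*

**Proof** The set $\psi^{-1}(D)$ is a disjoint union of the images of univalent maps $g_i\colon D\to\mathbb C$. Put $z_i=g_i(v)$ and $r_i=r|g_i'(v)|/4$. Koebe's quarter and growth theorems [4, chapter 2] give

$$D(z_i,r_i)\subset g_i(D),\qquad g_i\big(D(v,r/200)\big)\subset D(z_i,r_i/40).$$

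Keep only those $i$ for which $D(z_i,r_i/40)$ contains a point $x_i\in I$. The intervals $(x_i-r_i/2,\,x_i+r_i/2)$ are disjoint, and $\psi$ maps them into $D$. If every $r_i\le6|I|$, then $\sum r_i\le7|I|$, and the small discs cover at most $7|I|/20$ of $I$. This contradicts the hypothesis. So some $r_i>6|I|$, and the corresponding interval contains all points within $2|I|$ of $I$. ∎

Let $S$ be smooth and nondecreasing, with $S=0$ on $[0,\frac12]$ and $S(x+1)=S(x)+1$. Put $n=4N$ and $h=c_0n^{-\max(1,\alpha)}$. For small $c_0$ the staircase $f(x)=hS(nx)$ belongs to $\mathbb F_\alpha$. It equals $jh$ on $I_j=[j/n,(j+\frac12)/n]$.

The claim is clear for constant $\psi$. Otherwise at least $2N$ of the disjoint discs $D(jh,h/2)$, $0\le j\le n-2$, contain neither $\psi(\infty)$ nor a critical value. For each such $j$, lemma 3.3 shows that $|f-\psi|\ge h/400$ either on half of $I_j$ or on all of $I_{j+1}$. No interval is counted more than twice, so this inequality holds on a set of measure at least $N/(4n)=1/16$. ∎

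## 4 UPPER BOUNDS FOR ARBITRARY DISTRIBUTIONS

Let $\omega(f,\cdot)$ denote the modulus of continuity of $f$.

**Theorem 4.1** *Let $0<p<\infty$ and let $\mu$ be any Borel probability measure on $[0,1]$.*

*(a) If $\alpha<1$ and $N\ge4$, then $\sigma_{\mathbb R}(N,4;\mu)\le C(N\log N)^{-\alpha}$.*

*(b) There are $L_0$ and $C$, depending only on $p$, such that for $L_0\le L\le N$ and every continuous $f\colon[0,1]\to[-1,1]$ some $\psi\in\mathcal C_{\mathbb C}(N,L)$ satisfies*
$$\|f-\psi\|_{L_{p,\mu}}\le C\big(\omega(f,1/V)+1/N\big).$$

*(c) If $\alpha<1$, $N\ge2$ and $L\le N^{(1-\alpha)/(1+\alpha)}$, then $\sigma_{\mathbb R}(N,L;\mu)\le C(NL/\log N)^{-\alpha}$.*

Jackson's theorem gives uniform error $O(N^{-\alpha})$ on $\mathbb F_\alpha$ with one polynomial of degree $N$. This settles the upper bounds for $\alpha\ge1$. For $\alpha<1$, the upper bound in (3.1) follows from (a) when $4\le L<L_0$ and from (b) otherwise. The remaining upper bounds in theorem 3.2 follow from (a) and (c). In the proofs we may assume that $N$ is large.

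### 4.1 CELLS AND BLOCKS

Given integers $M\ge2$ and $T\ge1$, and a shift $u_0\in[0,1)$, put

$$(4.1)\qquad u(x):=u_0+(M-1)\log_2(1+x),\qquad \Lambda:=\frac{T\log2}{M-1},\qquad y:=e^{\Lambda u(x)}=e^{\Lambda u_0}(1+x)^T.$$

Each construction begins with the power map $x\mapsto y$. We have $0\le u\le M$ and $u'\ge M/3$. *Cell* $j$, for $1\le j\le M$, is the set where $j-1\le u\le j$.

Given $0<\eta<\frac14$, call $x$ *good* if $\operatorname{dist}(u(x),\mathbb Z)\ge\eta$, and *bad* otherwise. By averaging over $u_0$, we choose it so that the bad set has $\mu$-measure at most $2\eta$.

Let $\varepsilon\ge\omega(f,3/M)$ be positive and let $K\ge1/\varepsilon$ be an integer. Let $x_j\in[0,1]$ be the point at which $u$ is nearest to $j$, and put $m_j=\lfloor f(x_j)/\varepsilon\rfloor$. Then

$$(4.2)\qquad |m_j|\le K,\qquad|m_{j+1}-m_j|\le1,\qquad|f-\varepsilon m_j|\le2\varepsilon\ \text{ on cell }j.$$

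When $M=2\ell B$ we form $B$ *blocks* of $2\ell$ cells, and read each block inwards from both ends. For a good $x$ in block $i$ we write

$$(4.3)\qquad u=2\ell(i-1)+v\quad(\text{side }-)\qquad\text{or}\qquad u=2\ell i-v\quad(\text{side }+),$$

where $j-1+\eta\le v\le j-\eta$ and $1\le j\le\ell$. The value to be produced is $\varepsilon m^\pm_{i,j}$, where $m^-_{i,j}:=m_{2\ell(i-1)+j}$ and $m^+_{i,j}:=m_{2\ell i+1-j}$.

**Lemma 4.2** *Let $e^{-\eta\Lambda}\le\delta\le\frac1{10}$ and $A\ge1$. For $1\le i\le B$ let $|c_i|\le A$ and $|\lambda_i^\pm|=1$. With $Y_i=e^{2\ell\Lambda i}$, the function*

$$(4.4)\qquad\rho(y):=c_1+\sum_{i=1}^{B-1}\frac{(c_{i+1}-c_i)\,y^3}{y^3+Y_i^3}+\sum_{i=1}^B\left(\frac{\lambda_i^-Y_{i-1}\,y^2}{y^3+Y_{i-1}^3}+\frac{\lambda_i^+Y_i^2\,y}{y^3+Y_i^3}\right)$$

*has degree at most $3B+3$. If $u$ is as in (4.3) with $\eta\le v\le\ell-\eta$, and $\zeta\in\mathbb C$ with $|\zeta|\le\delta$, then on side $\pm$*

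$$\rho(e^{\Lambda u+\zeta})=c_i+\lambda_i^\pm e^{-\Lambda v}\big(1+O(A\delta)\big).$$

**Proof** The product of $y^3+Y_i^3$ over $0\le i\le B$ is a common denominator, and $\rho$ is finite at infinity. This gives the degree.

Put $a=Y_{i-1}/y$ and $b=y/Y_i$. The terms containing $\lambda_i^-$ and $\lambda_i^+$ are $\lambda_i^-a/(1+a^3)$ and $\lambda_i^+b/(1+b^3)$. Replace the terms of the first sum with index $k<i$ by $c_{k+1}-c_k$, and all other terms of the two sums by $0$. For the denominators containing $Y_{i-1}$ or $Y_i$ the error is $O(A(|a|^2+|b|^2))$. The remaining errors are bounded by geometric series with ratio $ab=e^{-2\ell\Lambda}$, and total $O(A|ab|(|a|+|b|))$. Hence

$$\rho=c_i+\lambda_i^-a+\lambda_i^+b+O\big(A(|a|^2+|b|^2)\big).$$

On side $-$ we have $a=e^{-\Lambda v-\zeta}=O(\delta)$ and $b/a=O(e^{-2\Lambda(\ell-v)})=O(\delta^2)$. Side $+$ is symmetric. ∎

### 4.2 FOUR LAYERS: PROOF OF (a)

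Take

$$B=\lfloor N/10\rfloor,\quad\ell=\Big\lfloor\frac{1-\alpha}5\log N\Big\rfloor,\quad M=2\ell B,\quad\varepsilon=(3/M)^\alpha,\quad K=\lceil1/\varepsilon\rceil,$$

together with $\eta=\ell^{-p}/5$ and $\delta=N^{-2}$. Let $T$ be the least perfect square with $e^{-\eta\Lambda}\le\delta$. Then $\Lambda=O((\log N)^{p+1})$, and the power map is a composition of two polynomials of degree $\sqrt T=o(N)$.

A *word* is a sequence of $2\ell$ integers whose first entry lies in $[-K,K]$ and whose consecutive entries differ by at most $1$. There are $W=(2K+1)3^{2\ell-1}\le N^{(1+\alpha)/2}$ words. Number them $1,\dots,W$ in nondecreasing order of first entry. Let $c_i$ be the number of the word formed by the $m_j$ of block $i$. The third layer is (4.4) with $\lambda_i^\pm=\pm1$.

Define a step function $\Phi$ as follows. If word number $c$ is $(w_1,\dots,w_{2\ell})$ and $0<t<\frac12$, put

$$\Phi(c-t)=\varepsilon w_j,\qquad\Phi(c+t)=\varepsilon w_{2\ell+1-j},\qquad j=\min\{\ell,\lceil\Lambda^{-1}\log(1/t)\rceil\}.$$

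Continue $\Phi$ by its limiting values outside $(\frac12,W+\frac12)$, and give it either adjacent value at the remaining points. It has at most $2\ell W$ jumps, each of size $O(\ell\varepsilon)$. They are more than $2\varrho$ apart, where $\varrho=e^{-\ell\Lambda}$.

If $x$ is good, lemma 4.2 shows that $\Phi(\rho(y))=\varepsilon m^\pm_{i,j}$ and that $\rho(y)$ is further than $\varrho$ from every jump.

For arbitrary $x$, choose $i$ with $|u-2\ell i|\le\ell$. By (4.4), $\rho(y)$ is within $O(1)$ of a convex combination of $c_i$ and $c_{i+1}$, where $c_0:=c_1$ and $c_{B+1}:=c_B$. Because of the ordering, every word with a number in that range has all its entries within $O(\ell)$ of $f(x)/\varepsilon$. Thus

$$|\Phi(\rho(y))-f(x)|=O(\ell\varepsilon)\qquad\text{for all }x\in[0,1].$$

It remains to make $\Phi$ rational. Let $n=\lceil2\log N\rceil$, let $k_0$ be least with $2^{k_0}\varrho\ge N$, and put

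$$P(z)=\prod_{k=0}^{k_0}(z+2^k\varrho)^n,\qquad R(z)=\frac{P(z)^2}{P(z)^2+P(-z)^2}.$$

Then $0\le R\le1$ on $\mathbb R$. For $\varrho\le z\le N$, some $2^k\varrho$ lies in $[z,2z]$, so $|P(-z)/P(z)|\le3^{-n}$. Hence $R$ is within $N^{-4}$ of the unit step for $\varrho\le|z|\le N$.

Replace each step of $\Phi$ by the corresponding multiple of a translate of $R$. The result is the fourth layer $\phi$. Its degree is at most $W$ times a power of $\log N$, and so is $o(N)$. At the point $\rho(y)$ we have $|\phi-\Phi|\le\varepsilon$ if $x$ is good. We have $|\phi-\Phi|=O(\ell\varepsilon)$ in any case, since at most one jump lies within $\varrho$.

The composition $\psi$ of the four layers has total degree $3B+o(N)\le N$, and

$$\int|f-\psi|^p\,d\mu\le(3\varepsilon)^p+2\eta\,(C\ell\varepsilon)^p=O(\varepsilon^p).$$

Since $M\asymp N\log N$, this proves (a). ∎

### 4.3 MANY COMPLEX LAYERS: PROOF OF (b)

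The construction uses two maps of large degree and many of small degree. The latter can be regrouped.

**Lemma 4.3** *Let $100\le L\le N$. A composition of at most $H/300$ maps of degree at most $10$, and of at most two further maps of total degree at most $N/2$, belongs to $\mathcal C_{\mathbb C}(N,L)$. Moreover $H/\log N\to\infty$ as $L\to\infty$, uniformly in $N\ge L$.*

**Proof** Let $n=\max\{1,\lfloor\log_{10}(N/L)\rfloor\}$, so that $10^n\le10N/L$ and $H\le6nL$. The small maps form at most three runs. Composing them $n$ at a time gives at most $L/50+3\le L/20$ maps, of total degree at most $N/2$.

If $N\ge L^2$ then $H\ge\frac12L\log N$. Otherwise $H\ge L\log2$ and $\log N\le2\log L$. ∎

Let $\ell$ be an integer with $\log N\le\ell\le N$, to be fixed in step 4. Take

$$B=K=\lfloor N/100\rfloor,\qquad M=2\ell B,\qquad\varepsilon=\max\{\omega(f,3/M),1/K\},$$
$$\delta=N^{-6},\qquad r=10^{-\ell}N^{-20},\qquad\eta=(r/N)^p/5.$$

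Let $T$ be the least power of $2$ with $e^{-\eta\Lambda}\le\delta$. Then $\eta\Lambda\le12\log N$ and $\log T=O(\ell)$.

Put $Q=2K+2$. A side and a pair of integers $m^-,m^+\in[-K,K]$ are encoded by

$$(4.5)\qquad Z^\pm(m^-,m^+):=2Q\big(m^-\pm(K+1)\big)+(m^++K+1).$$

The last bracket lies in $[1,Q-1]$, and $-2Q^2<Z^-<0<Z^+<2Q^2$. Write $Z^\pm_{i,j}=Z^\pm(m^-_{i,j},m^+_{i,j})$. The imaginary unit is denoted by $\mathrm i$.

**Step 1: summing the increments in the argument.** Assign the points $1,\dots,9$, denoted $a_b$, to the nine digits $b=(b^-,b^+)\in\{-1,0,1\}^2$. Put $\lambda_b=\exp(\mathrm i(2Qb^-+b^+)/N^2)$, and define $g$ and $\phi$ by

$$\frac1{g(z)}=\sum_b\frac{\bar\lambda_b}{z-a_b}+\frac{1-\sum_b\bar\lambda_b}{z},\qquad\phi=e^\Lambda g.$$

The degree is at most $10$. With absolute constants,

$$(4.6)\qquad g(a_b)=0,\qquad g'(z)=\lambda_b+O(|z-a_b|)\ \text{ near }a_b,\qquad g(z)=z+O(1)\ \text{ near }\infty.$$

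For block $i$ let $b_1=(0,0)$, and let $b_k=(m^-_{i,k}-m^-_{i,k-1},\ m^+_{i,k}-m^+_{i,k-1})$ for $2\le k\le\ell$. Put $z_\ell=0$. Working backwards, (4.6) and Rouché's theorem give points with

$$\phi(z_{k-1})=z_k,\qquad|z_{k-1}-a_{b_k}|\le20e^{-\Lambda}.$$

In particular $|z_k|\le10$. Apply lemma 4.2 with $c_i=z_0$ and $\lambda_i^\pm=\exp(\mathrm iZ^\pm_{i,1}/N^2)$. Put $F=\phi^{\circ\ell}\circ\rho$, which has degree at most $10^\ell N$.

Let $u$ be as in (4.3) and $|\zeta|\le\delta$, and put $y_k=\phi^{\circ k}(\rho(e^{\Lambda u+\zeta}))$. We claim that for $0\le k\le j$,

$$y_k-z_k=\lambda_i^\pm\lambda_{b_1}\cdots\lambda_{b_k}\,e^{\Lambda(k-v)}\big(1+O((k+1)\delta)\big).$$

The case $k=0$ is lemma 4.2. If the claim holds for some $k<j$, then $|y_k-z_k|\le2\delta$, so both points are within $O(\delta)$ of $a_{b_{k+1}}$. By (4.6), $\phi$ multiplies their difference by $e^\Lambda\lambda_{b_{k+1}}(1+O(\delta))$. This proves the claim.

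At $k=j$ the difference has modulus at least $1/(2\delta)$, so $y_j=(y_j-z_j)(1+O(\delta))$. By (4.6) each later step multiplies $y_k$ by $e^\Lambda(1+O(\delta))$. The increments telescope, and

$$(4.7)\qquad F(e^{\Lambda u+\zeta})=\exp\big(\Lambda(\ell-v)+\mathrm iZ^\pm_{i,j}/N^2\big)\big(1+O(N^{-5})\big).$$

**Step 2: reading the argument.** The modulus in (4.7) varies over an enormous range and has to be ignored.

**Lemma 4.4** *For each $\Sigma\ge N$ there is a composition $G$ of $O(\log\Sigma)$ maps of degree at most $2$, followed by one map of degree at most $4K+1$, with the following properties.*

1. *If $|\operatorname{Re}s|\le\Sigma$ and $|\operatorname{Im}s-Z^\pm(m^-,m^+)/N^2|\le N^{-4}$, then $|G(e^s)-\varepsilon m^\pm|\le\varepsilon$.*
2. *In any disc of radius $\delta$ contained in the strip $|\operatorname{Re}s|\le\Sigma$, the function $G(e^s)$ takes each value at no more than $N^2$ points.*

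**Proof** For $h>0$ let

$$X_h(z):=\sum_{n\in\mathbb Z}\frac1{4\cosh^2((z+nh)/2)}.$$

This is an even elliptic function of order $2$ with periods $h$ and $2\pi\mathrm i$. For the same periods, $X_{h/2}$ is even and of order $4$. It is therefore a rational function of $X_h$ of degree $2$ (Landen's transformation).

Let $\xi=N^3$ and $h=2\pi/\xi$. Let $h_0=2^kh$, with $k$ least such that $h_0\ge16\Sigma$, and put $s_0=h_0/4+\mathrm i\pi/2$. For $|\operatorname{Re}s|\le2\Sigma$ the term $n=0$ dominates:

$$X_{h_0}(s+s_0)=e^{-s-s_0}\big(1+O(e^{-h_0/8})\big).$$

Rouché's theorem gives, for each $s$ with $|\operatorname{Re}s|\le\Sigma$, a point $\tilde s$ with

$$(4.8)\qquad|\tilde s-s|\le\delta,\qquad X_{h_0}(\tilde s+s_0)=e^{-s-s_0}.$$

Thus the map $z\mapsto e^{-s_0}/z$, followed by $k=O(\log\Sigma)$ quadratic maps, takes $e^s$ to $X_h(\tilde s+s_0)$.

The Fourier transform of $1/(4\cosh^2(t/2))$ at frequency $\tau$ is $\pi\tau/\sinh\pi\tau$. Poisson summation gives

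$$hX_h(z)-1=\sum_{n\ne0}\frac{\pi n\xi}{\sinh\pi n\xi}\,e^{-\mathrm in\xi z},\qquad|\operatorname{Im}z|<\pi.$$

For $|\operatorname{Im}z-\pi/2|\le\frac12$ the sum equals its term $n=1$ up to a factor $1+O(e^{-\xi})$. Apply an affine map to obtain

$$w:=\frac{\sinh\pi\xi}{\pi\xi}\,e^{-\pi\xi/2}\big(hX_h(\tilde s+s_0)-1\big).$$

Under the hypothesis of property 1 we have $\log|w|=\xi\operatorname{Im}\tilde s+O(e^{-\xi})$. Hence $\big|\log|w|-NZ\big|\le1$, where $Z=Z^\pm(m^-,m^+)$.

Let $q$ be least with $2^q\ge2Q$. Apply in turn the maps

$$w\mapsto\frac{w}{1+e^{-2Na}w^2},\qquad a=2^{q-1}Q,\ \dots,\ 2Q,\ Q.$$

Each replaces $Z$ by $\min(Z,2a-Z)$ and adds $O(e^{-N})$ to the error in $\log|w|$, because $Z$ is never a multiple of $Q$. A negative $Z$ is unchanged. A positive $Z$ ends in $(0,Q)$ with its residue modulo $2Q$ preserved up to sign. By (4.5) it ends as $m^++K+1$. The final error in $\log|w|$ is at most $2$.

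The required output is now $\varepsilon(Z-K-1)$ if $Z>0$, and $\varepsilon(\lfloor Z/(2Q)\rfloor+K+1)$ if $Z<0$. On the values of $Z$ that occur, this is a step function with $4K+1$ jumps $J_a$, placed at half-integers $a$, with $|J_a|\le2K\varepsilon$. The map

$$w\mapsto-K\varepsilon+\sum_aJ_a\frac{w}{w+e^{Na}}$$

reproduces it with error $O(K^2\varepsilon e^{-N/2})\le\varepsilon$. This defines $G$ and proves property 1.

Throughout the strip, $G(e^s)$ is the value at $\tilde s+s_0$ of a nonconstant elliptic function with periods $h$ and $2\pi\mathrm i$. Its order is at most $2^{q+1}(4K+1)\le N^2$. By (4.8), distinct $s$ in a disc of radius $\delta$ give distinct $\tilde s$ in a disc of radius $2\delta<h/2$. These are incongruent modulo the periods, and property 2 follows. ∎

**Step 3: the bad points.** No nonconstant rational function is bounded on $\mathbb C$, so the values at bad points cannot simply be truncated. We show that they lie on a short curve, and then move the pole away from it. Let $U$ be the set of $u\in[0,M]$ within $\eta$ of an integer. It has $M+1$ components and length $2\eta M$.

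The function $zF'(z)/F(z)$ is a sum of at most $2\cdot10^\ell N$ terms $\pm z/(z-a)$. For fixed $u$, the mean modulus of each term at $z=e^{\Lambda u+\zeta}$, over the disc $|\zeta|\le\delta$, is $O(1/\delta)$. For almost every $\zeta$ the curve $u\mapsto F(e^{\Lambda u+\zeta})$ avoids $0$ and $\infty$. By Fubini's theorem and Markov's inequality we can fix such a $\zeta$ so that a continuous logarithm $\Gamma(u)$ of this curve satisfies

$$\int_0^M|\Gamma'|\,du\le C\,10^\ell N\Lambda M/\delta,\qquad\int_U|\Gamma'|\,du\le C\,10^\ell N\eta\Lambda M/\delta.$$

The first bound, with (4.7) at $u=\frac12$, gives $|\operatorname{Re}\Gamma|\le\Sigma-1$ on $[0,M]$ for some $\Sigma\ge N$ with $\log\Sigma=O(\ell)$. Take $G$ from lemma 4.4.

Use the spherical metric $|dw|/(1+|w|^2)$, in which the sphere has area $\pi$. By property 2, the square of the spherical derivative of $G(e^s)$ has integral at most $\pi N^2$ over any disc of radius $\delta$ in the strip. The mean of that derivative over the disc is therefore at most $N/\delta$. Hence there is $\zeta'$ with $|\zeta'|\le\delta$ such that

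$$w(u):=G(e^{\Gamma(u)+\zeta'})$$

has spherical length over $U$ at most

$$C\,10^\ell N^2\eta\Lambda M/\delta^2\le10^\ell N^{17}.$$

Here we used $\eta\Lambda\le12\log N$ and $M\le N^2$. Note that this bound does not involve $\eta$.

The curve $1/w(U)$ has the same length, so it is covered by at most $10^\ell N^{17}/r+M+1$ spherical discs of radius $r$. The points of the unit disc within Euclidean distance $r$ of it therefore have area $O(N^{-3})$. Choose $\beta$ outside this set with $|\beta|\le1/N$, and define

$$\psi(x):=\frac1{1/w(u(x))-\beta}.$$

At bad points $|\psi|\le1/r$. At good points (4.2), (4.7) and property 1 give $|w-f|\le3\varepsilon$. As $\varepsilon\le2$, we have $|w|\le7$ there, and so $|\psi-w|=O(1/N)$. Consequently

$$\int|f-\psi|^p\,d\mu\le(C\varepsilon)^p+2\eta\,(2/r)^p=O(\varepsilon^p).$$

**Step 4: counting.** The function $\psi$ is composed of the following maps:

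- $\rho$ and the last map of $G$, whose degrees total at most $N/10$;
- at most $C_1\ell$ maps of degree at most $10$, where $C_1\ge1$ depends only on $p$. These include the $\log_2T$ squarings in (4.1).

Take $\ell=\lfloor H/(300C_1)\rfloor\le N$. By lemma 4.3, if $L_0$ is large then $\ell\ge\log N$ and $\psi\in\mathcal C_{\mathbb C}(N,L)$. Finally $M\asymp V$, so $\varepsilon=O(\omega(f,1/V)+1/N)$. ∎

### 4.4 MANY REAL LAYERS: PROOF OF (c)

A real number has no argument in which to keep the running sum, so we give each output level its own pole.

By Jackson's theorem we may assume that $L\ge C_2\log N$, with $C_2$ large. Put $\ell=\lfloor L/2\rfloor$ and $\eta=N^{-2p}/5$. Let $q$ be the least positive integer with $\ell/(2^q-1)\le\eta$, so that $q\asymp\log N$. Take

$$B=\lfloor N/(10q)\rfloor,\qquad M=\ell B,\qquad\varepsilon=(3/M)^\alpha,\qquad K=\lceil1/\varepsilon\rceil.$$

Blocks now have $\ell$ cells. The restriction on $L$ gives $\ell K=o(N)$. Let $T$ be the least power of $2$ with $\eta\Lambda\ge2^qN^2$, and put $\delta=e^{-\eta\Lambda/2}\le e^{-N^2}$. Then $\log T=O(\log N)$.

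We first arrange that only side $-$ is used. Let $\tau$ be continuous, with $\tau(0)=0$, with slope $2^q$ on $[\ell i,\ \ell i+\ell/(2^q-1)]$ for $1\le i<B$, and with slope $1$ elsewhere. Then

$$\tau(\ell(i-1)+v)=2\ell(i-1)+v\qquad\text{for }\eta\le v\le\ell.$$

The map $\tau$ is a composition of $q$ maps, each with slope $2$ on $B-1$ intervals $[s_i,t_i]$ and slope $1$ elsewhere. Since $0\le\log(1+e^t)-\max(t,0)\le1$, the function

$$y\mapsto y\prod_i\frac{1+e^{-\Lambda s_i}y}{1+e^{-\Lambda t_i}y}$$

carries out such a map on $u=\Lambda^{-1}\log y$ with error at most $B/\Lambda$. Its degree is at most $B$. After $q$ layers the error is at most $2^qB/\Lambda\le\eta/2$.

Now apply lemma 4.2, with $\eta/2$ in place of $\eta$, with $\lambda_i^\pm=1$, and with real $|c_i|\le N$ to be chosen. A good $x$ in the $j$th cell of block $i$ is taken to

$$y_0=c_i+e^{-\Lambda v}\big(1+O(N\delta)\big),\qquad j-1+\eta/2\le v\le j-\eta/2.$$

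Let $y_k=\phi^{\circ k}(y_0)$, where

$$\phi(z):=z+e^{-\Lambda}\sum_{a=-2K-1}^{2K+1}\frac1{z-a}.$$

For block $i$ put $a_k=2m_{\ell(i-1)+k}+(k\bmod2)$ for $1\le k\le\ell$, and $a_{\ell+1}=a_\ell+1$. Then $1\le|a_{k+1}-a_k|\le3$. For $k\le\ell$ and $z=a_k+e^{-\Lambda}t$ with $\frac15\le|t|\le3$,

$$(4.9)\qquad\phi(z)=a_k+1/t+O(Ne^{-\Lambda}),\qquad\phi'(z)=-e^\Lambda/t^2+O(1).$$

Start from $z_\ell=a_{\ell+1}$. The intermediate value theorem gives points $z_{k-1}=a_k+e^{-\Lambda}t$, with $\frac14\le|t|\le2$, such that $\phi(z_{k-1})=z_k$. Choose $c_i=z_0$.

By induction, $|y_k-z_k|=e^{\Lambda(k-v)+O(k+1)}$ for $k\le j-1$. Indeed, for $k\le j-2$ this is at most $e^{-\Lambda}/20$, so (4.9) applies on the segment between $y_k$ and $z_k$. Taking $k=j-1$, the distance $\Delta=|y_{j-1}-a_j|$ satisfies

$$e^{-\Lambda}\delta^{-1/2}\le\Delta\le\delta^{1/2}.$$

While $\Delta\le\frac12$, an application of $\phi$ replaces $\Delta$ by $\Delta+e^{-\Lambda}/\Delta+O(Ne^{-\Lambda})$. After one application $e^{-\Lambda/2}\le\Delta\le3\delta^{1/2}$. As long as $\Delta\le4\delta^{1/2}$, each further application increases $\Delta$ by an amount between $0$ and $2e^{-\Lambda/2}$. Since $2\ell e^{-\Lambda/2}\le\delta^{1/2}$, we conclude that $|y_\ell-a_j|\le1$.

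The last layer is $z\mapsto\frac12\varepsilon z/(1+z^2/N^4)$. At good points its output is $f(x)+O(\varepsilon)$, and it is bounded by $\varepsilon N^2$ on $\mathbb R\cup\{\infty\}$. Since $\varepsilon\ge1/N$, the choice of $\eta$ gives $\|f-\psi\|_{L_{p,\mu}}=O(\varepsilon)$.

The depth is $\ell+O(\log N)\le L$. The total degree is at most $qB+3B+\ell(4K+4)+O(\log N)\le N$. Finally $M\asymp NL/\log N$. ∎

## 5 SEVERAL VARIABLES

The case of several variables is also raised in [15]. As theorem 4.1 holds for every measure, the familiar device of listing the cells of a grid along a line (as in [10]) extends it to a single superposition of Kolmogorov's type. Constants may now depend on $d$.

**Theorem 5.1** *Let $d\ge2$, $0<\alpha\le1$ and $0<p<\infty$. There is an $L_1$ such that the following holds for $L_1\le L\le N$. The degree of approximation in $L_p$ of the unit Hölder ball of order $\alpha$ on $[0,1]^d$, by the functions*

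$$\psi_0\big(\psi_1(x_1)+\dots+\psi_d(x_d)\big),\qquad\psi_0,\dots,\psi_d\in\mathcal C_{\mathbb C}(N,L),$$

*is of exact order $V^{-\alpha/d}$. The upper bound holds for every Borel probability measure $\mu$ on $[0,1]^d$.*

**Proof** There are at most $2^{(d+1)N}$ choices of degrees and $8(d+1)N$ real parameters. The degree in the parameters is $O(e^{2H})$. The first argument of section 3.1, with $M\asymp V$ cubes of side $M^{-1/d}$, gives the lower bound.

For the upper bound let $n=\lfloor V^{1/d}/10\rfloor\le N/10$. For each $k\ge2$ apply (4.1) to $x_k$ and the $k$th marginal of $\mu$, with $n$ cells and $\eta=N^{-p}/5$. Put

$$q_k(x_k)=\sum_{j=1}^{n-1}\frac{y}{y+e^{\Lambda j}}\in[0,n-1].$$

For a suitable power of two $T=N^{O(1)}$, we have $|q_k-(j-1)|\le n^{-d}$ at the good points of cell $j$. By lemma 4.3, $q_k\in\mathcal C_{\mathbb C}(N,L)$ if $L_1$ is large. The inner sum is

$$\iota(x):=\frac{1+x_1+3\sum_{k=2}^dn^{k-2}q_k(x_k)}{3n^{d-1}}\in[0,1].$$

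For cell numbers $j_2,\dots,j_d$ put $J=\sum_{k\ge2}n^{k-2}(j_k-1)$. For $t\in[0,1]$, define $\tilde f$ at $(1+t+3J)/(3n^{d-1})$ to be $f(t,x_2^*,\dots,x_d^*)$, where $x_k^*$ is a fixed point of cell $j_k$. Interpolate linearly in the gaps, and extend by constants at the two ends.

Then $\omega(\tilde f,n^{-d})=O(n^{-\alpha})$. Also $|f-\tilde f\circ\iota|=O(n^{-\alpha})$ outside a set of $\mu$-measure at most $2d\eta$, on which it is at most $2$. Theorem 4.1(b), applied to $\tilde f$ and the image of $\mu$ under $\iota$, supplies $\psi_0$ with error $O(n^{-\alpha}+1/N)=O(V^{-\alpha/d})$. ∎

## 6 CONCLUSIONS AND FURTHER WORK

The degree of approximation of Hölder classes in $L_p$, $p<\infty$, has been determined for compositions of complex rational functions at every depth $L\ge4$. There are exactly two obstructions: Vitushkin's count, and the number of critical values. For $\alpha\le\frac12$, one complex unit per layer gives the doubled exponent known from wider networks. For $\alpha>\frac12$ and unrestricted depth, Vitushkin's bound is too optimistic by a power of $N$.

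For real coefficients, unrestricted depth and $\alpha<1$, we have only shown that the exponent lies between $2\alpha/(1+\alpha)$ and $\min(2\alpha,1)$. We expect the former to be correct, which would require a third kind of lower bound. For $\alpha<1$, the exact order at depths $2$ and $3$, and in the sup-metric, is not determined here. The constructions also use coefficients of very large size and precision, and it would be of interest to know how much of the gain survives when these are restricted.
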